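\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title[Global spectral fluctuations in the plane]{Global spectral fluctuations of non-Hermitian random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the fluctuations of complex eigenvalues around their classical locations, which we define through the optimal transport from the circular law to the spectrum. We consider i.i.d.\ matrices whose entries have independent real and imaginary parts of equal variance, and all moments finite. We show that the transport potential converges to an explicit log-correlated Gaussian field, and that inside the disc the field of eigenvalue displacements converges to its gradient. This answers a question of Webb. Unlike on the line, the quadratic term in the expansion of the transport is as large as the fluctuations. We prove that it averages out and survives only at the edge. For these matrices, and for the planar Coulomb gas with quadratic confinement at any temperature, we also compare the potential with the logarithm of the characteristic polynomial at a uniformly random point. Around this point we find Gaussian free field fluctuations, on each mesoscopic scale for the matrices and on a randomly chosen one for the gas.
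\end{abstract}

\maketitle

\section{Introduction}

Our aim is to describe how the eigenvalues of a large non-Hermitian random matrix fluctuate around the positions that the circular law suggests for them. On the real line the analogous question has a good answer. For the GUE, a single bulk eigenvalue is asymptotically normal around its ``classical location'' \cite{gustavsson}, the displacements of all the eigenvalues form a field with a log-correlated Gaussian limit \cite{webb}, and the size of the largest displacement is known \cite{cflw}. In \cite{webb}, Webb asked what should replace his ``fluctuation field'' when the spectrum is two-dimensional, as in the Ginibre ensemble. Linear statistics are well understood in this case \cite{rv,ces}. But points in the plane have no order, so it is not clear what an eigenvalue should be compared with.

Ordering real eigenvalues amounts to solving an optimal transport problem, and this formulation does carry over. The quadratic optimal transport from the circular law to the spectrum assigns a cell of the disc to each eigenvalue, and we take the barycentre of the cell as the classical location. The transport map is a gradient, so the displacements are governed by a scalar potential $h_N$. Our main result, Theorem \ref{th:main}, concerns complex i.i.d.\ matrices whose entries have independent real and imaginary parts of equal variance and all moments finite. It says that $h_N$ converges to an explicit log-correlated Gaussian field $h$, and that inside the disc the field of displacements converges to $\nabla h$. Theorems \ref{th:point} and \ref{th:meso} describe $h_N$ at and near a uniformly random point, and they also cover the Coulomb gas with quadratic confinement at every temperature.

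For independent points, fluctuations of optimal transport are found by linearizing the Monge--Amp\`ere equation. This was proposed in \cite{clps} and made rigorous in \cite{ast,gho}. It leads to Gaussian limits for the displacement \cite{gh} and for the potential \cite{gms}. Eigenvalues are so rigid that this reasoning stops short: in the plane, the term that linearization discards is of the same order as the fluctuations. Even its size is delicate. The Wasserstein distance from the spectrum to the circular law is known to be of order $N^{-1/2}$ in the Ginibre case \cite{prodhomme,jalowy}; see \cite{bdg,hl,lry} for other hyperuniform processes. For general entries, the bounds we know of lose at least a factor $N^\epsilon$ \cite{jalowy}, which we cannot afford.

The proof therefore has two parts. The first is a law of large numbers for the discarded term. It rests on a uniqueness statement for stationary transports, close to the one of Huesmann and Sturm \cite{hs}, and on bulk universality \cite{mo}. The second is a bound on the Coulomb energy of the spectrum which loses no power of $N$. We obtain it from cumulant expansions, in the tradition of \cite{kkp}, carried out on the scale of individual singular values and averaged over the spectral parameter.

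In Section \ref{sec:main} we define our objects, state the results, and collect what we need from the literature. Section \ref{sec:heur} explains the mechanism, and Section \ref{sec:proof} contains the proofs. The letters $c,C$ denote positive constants whose values are allowed to vary.

\section{Notation, main results, and some results from the literature}\label{sec:main}

We identify $\C$ with $\R^2$. We write $B_r$ for the disc of radius $r$ around $0$ and $\omega_r$ for the uniform probability measure on it. We set $\D=B_1$ and $\mu=\omega_1$. The quadratic Wasserstein distance is $W_2$. Throughout, $Z$ is a uniform random point of $\D$, independent of everything else.

\subsection{The ensembles and the ``fluctuation field''}

\begin{definition}\label{def:ens}
An \emph{i.i.d.\ matrix} is an $N\times N$ matrix $A=(a_{jk})$ whose entries are independent copies of $N^{-1/2}\chi$. Here $\operatorname{Re}\chi$ and $\operatorname{Im}\chi$ are independent and centered, with variance $1/2$ and all moments finite. We write $\lambda_1,\dots,\lambda_N$ for its eigenvalues and put $\kappa_4=\E|\chi|^4-2$ and $\beta=2$.

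The \emph{Coulomb gas} with parameter $\beta>0$ is the law of $(\lambda_1,\dots,\lambda_N)\in\C^N$ with density $\mathcal Z_{N,\beta}^{-1}e^{-\beta\mathcal H_N/2}$, where
\[
\mathcal H_N=-\sum_{j\ne k}\log|\lambda_j-\lambda_k|+N\sum_j|\lambda_j|^2.
\]
\end{definition}

In both cases we let $\mu_N=\frac1N\sum_j\delta_{\lambda_j}$ and
\[
L_N(f)=N\int f\,d(\mu_N-\mu),\qquad U_N(z)=2\sum_j\log|z-\lambda_j|-NV(z).
\]
Here $V(z)=2\int\log|z-w|\,d\mu(w)$, which equals $|z|^2-1$ in $\D$ and $2\log|z|$ outside. Thus $\Delta U_N=4\pi N(\mu_N-\mu)$.

By Brenier's theorem, there is a convex function $\varphi_N$ whose gradient $T_N$ pushes $\mu$ to $\mu_N$, and $W_2(\mu,\mu_N)^2=\int|T_N(x)-x|^2d\mu$. It is a maximum of finitely many affine functions, and on $\D$ it is unique up to a constant.

\begin{definition}\label{def:field}
The \emph{transport potential} is $h_N(x)=N(\varphi_N(x)-|x|^2/2)$, normalized so that $\int h_Nd\mu=0$. The \emph{classical location} $\gamma_j$ of $\lambda_j$ is the barycentre of the cell $\{x\in\D:T_N(x)=\lambda_j\}$. The \emph{fluctuation field} $X_N$ acts on vector fields $\psi$ by
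\[
X_N(\psi)=\sum_{j=1}^N\psi(\lambda_j)\cdot(\lambda_j-\gamma_j).
\]
\end{definition}

\begin{remark}
For the GUE and the semicircle law, the cells are the intervals between consecutive quantiles. Their barycentres are exactly the centerings used in \cite{webb}.
\end{remark}

\subsection{Sobolev spaces and the limiting field}

Let $(e_k)_{k\ge1}$ be the nonconstant Neumann eigenfunctions of $\D$, orthonormal in $L^2(\mu)$, with $-\Delta e_k=\Lambda_ke_k$. By Weyl's law, $ck\le\Lambda_k\le Ck$. For $\alpha\in\R$, let $\mathcal S_\alpha$ be the Hilbert space of formal series $g=\sum_ks_ke_k$ with
\[
\|g\|_\alpha^2=\sum_k\Lambda_k^\alpha s_k^2<\infty.
\]
The pairing of $\mathcal S_{-\alpha}$ with $\mathcal S_\alpha$ extends the inner product of $L^2(\mu)$.

\begin{definition}\label{def:limit}
Let $h$ be the Gaussian field on $\D$ with mean $\E h(x)=\frac{\kappa_4}{8}\big((1-|x|^2)^2-\frac13\big)$ and covariance kernel
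\begin{align*}
C(x,y)={}&-\frac18\log|x-y|-\frac38\log|1-x\bar y|+\frac{|x|^2+|y|^2}{16}-\frac3{32}\\
&+\frac{\kappa_4}{16}\Big(|x|^2-\frac12\Big)\Big(|y|^2-\frac12\Big).
\end{align*}
That is, $h(g)$ has mean $\int g\,\E h\,d\mu$ and variance $\iint C(x,y)g(x)g(y)\,d\mu\,d\mu$.
\end{definition}

Lemma \ref{le:cov} below shows that $C$ is positive semidefinite and that $\E h(e_k)^2\le C/\Lambda_k$. So $h\in\mathcal S_{-\alpha}$ for every $\alpha>0$. Note that the logarithmic singularity is four times stronger on the unit circle than inside it.

\subsection{Main results}

\begin{theorem}\label{th:main}
Let $A$ be an i.i.d.\ matrix as in Definition \ref{def:ens}.
\begin{itemize}
\item[1.] For every $\alpha>1$, $h_N$ converges in distribution to $h$ in $\mathcal S_{-\alpha}$.
\item[2.] Let $\psi\in C_c^\infty(\R^2;\R^2)$. Let $f\in C_c^\infty(\R^2)$ satisfy $\Delta f=\dv\psi$ in $\D$, with $\nabla f-\psi$ tangent to $\partial\D$. Then
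\[
X_N(\psi)-L_N(f)\to\frac{c_*}{4}\int\dv\psi\,d\mu\quad\text{in probability},
\]
where $c_*\ge1/2$ does not depend on $\chi$. In particular, if $\psi$ is supported in $\D$, then $X_N(\psi)$ converges in distribution to $\nabla h(\psi):=-h(\dv\psi)$.
\end{itemize}
\end{theorem}

The term involving $c_*$ is the flux of $\psi$ through the edge, up to a factor. It has no counterpart on the line. The next two results look at smaller scales.

\begin{theorem}\label{th:point}
For i.i.d.\ matrices, and for the Coulomb gas with any $\beta>0$, the random variables $h_N(Z)+\frac14U_N(Z)$ are tight.
\end{theorem}

\begin{theorem}\label{th:meso}
Consider either an i.i.d.\ matrix and a fixed $a\in(0,\frac12)$, or the Coulomb gas with any $\beta>0$ and an independent uniform random $a\in(0,\frac12)$. Let $g\in C_c^\infty(\R^2)$ and $g_N(x)=g(N^a(x-Z))$. Then
\[
\int\nabla g_N\cdot\nabla h_N\,d\mu-L_N(g_N),\qquad X_N(\nabla g_N)-L_N(g_N),\qquad X_N(\nabla^\perp g_N)
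\]
tend to zero in probability. Consequently, after subtracting $\E[L_N(g_N)\mid Z,a]$, both $\int\nabla g_N\cdot\nabla h_N\,d\mu$ and $X_N(\nabla g_N)$ converge in distribution to a centered Gaussian with variance $\frac1{2\pi\beta}\int|\nabla g|^2$.
\end{theorem}

\begin{remark}
For Gaussian $\chi$, Theorem \ref{th:point} and the moment asymptotics of \cite{ww} show that $4h_N(Z)/\sqrt{\log N}$ is asymptotically standard normal. In the plane, Gustavsson's theorem thus holds for the potential. The displacement itself carries no logarithm: for i.i.d.\ matrices we will see that $\sqrt N(T_N(Z)-Z)$ has a universal limit law with second moment $c_*$.
\end{remark}

\begin{remark}
We expect Theorem \ref{th:main} to hold for all $\alpha>0$, but we do not prove this. We also leave open the case of real matrices, the global limit for the Coulomb gas with $\beta\ne2$, and the extrema of $h_N$.
\end{remark}

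\subsection{Asymptotics of linear and local statistics}

We write $\hat f(k)$ for the Fourier coefficients of $f$ on $\partial\D$.

\begin{theorem}[\cite{ces,cesmeso,ls,bbny}]\label{th:clt}
Let $f,g\in C_c^\infty(\R^2)$ be real.
\begin{itemize}
\item[1.] For an i.i.d.\ matrix, $L_N(f)$ converges in distribution to a Gaussian with mean $\frac18\int\Delta f\,d\mu-\kappa_4\int(2|x|^2-1)f\,d\mu$ and variance
\[
\frac14\int|\nabla f|^2d\mu+\frac12\sum_{k\in\mathbb Z}|k||\hat f(k)|^2+\kappa_4\Big(\int f\,d\mu-\hat f(0)\Big)^2.
\]
If $f$ is supported in $B_2$ and $\delta>0$, then $\E L_N(f)^2\le C_\delta\|f\|_{H^{2+\delta}}^2$.
\item[2.] For the Coulomb gas, $L_N(f)$ is tight.
\item[3.] In both models, for fixed $z\in\D$ and $a\in(0,\frac12)$, the variable $L_N(g(N^a(\cdot-z)))$ minus its mean is asymptotically Gaussian with variance $\frac1{2\pi\beta}\int|\nabla g|^2$.
\end{itemize}
\end{theorem}

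The first term of the mean is missing from some versions of \cite{ces}. We use the value of the mean only when this term vanishes.

\begin{lemma}\label{le:cov}
Let $f\in C_c^\infty(\R^2)$ have zero normal derivative on $\partial\D$, and let $g=-\Delta f$. For an i.i.d.\ matrix, the limit law of $L_N(f)$ is the law of $h(g)$.
\end{lemma}

\begin{proof}
We have $\int g\,d\mu=0$. Up to a constant, $f(x)=\int\mathcal N(x,y)g(y)\,d\mu(y)$ on $\D$, where
\[
\mathcal N(x,y)=-\tfrac12\log\big(|x-y||1-x\bar y|\big)+\tfrac14(|x|^2+|y|^2)-\tfrac38.
\]
So the first term of the variance is the quadratic form in $g$ with kernel $\mathcal N/4$. For $k\ge1$ we get $\hat f(k)=\frac1{2k}\int\bar y^kg\,d\mu$, so the second term has kernel $-\frac14\log|1-x\bar y|$. Green's formula gives $\int f\,d\mu-\hat f(0)=\frac14\int(\frac12-|y|^2)g\,d\mu$. The three kernels add up to $C(x,y)$. The means agree because $\E h$ has zero normal derivative and $\Delta\E h=\kappa_4(2|x|^2-1)$.
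\end{proof}

The \emph{Ginibre process} is the determinantal process on $\C$ with kernel $\frac1\pi e^{z\bar w-(|z|^2+|w|^2)/2}$. It has intensity $1/\pi$, is invariant under translations and rotations, and is ergodic under translations \cite{soshnikov}. It is determined by its correlation functions, so \cite[Theorem 2.2]{mo} gives the following.

\begin{theorem}[Maltsev--Osman]\label{th:univ}
For an i.i.d.\ matrix and fixed $z\in\D$, the point process $\sum_j\delta_{\sqrt N(\lambda_j-z)}$ converges in distribution to the Ginibre process.
\end{theorem}

\subsection{Resolvent bounds}

For $z\in\C$ and $\eta>0$, let
\[
Y=A-z,\qquad R=(YY^*+\eta^2)^{-1},\qquad\widetilde R=(Y^*Y+\eta^2)^{-1},
\]
\[
H=\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix},\qquad G=(H-i\eta)^{-1}=\begin{pmatrix}i\eta R&RY\\Y^*R&i\eta\widetilde R\end{pmatrix}.
\]
Let $v>0$ solve $1/v=\eta+v+|z|^2/(\eta+v)$. Then $v\le1$ and $(\eta+v)^2\ge1-|z|^2$. Let $\mathcal G$ be the matrix with scalar blocks
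\[
\mathcal G=\begin{pmatrix}iv&-zv/(\eta+v)\\-\bar zv/(\eta+v)&iv\end{pmatrix}.
\]
We write $\Theta\prec\Theta'$ if for all $c,D>0$ we have $\Prob(|\Theta|>N^c\Theta')\le N^{-D}$ for large $N$, uniformly in the parameters.

\begin{proposition}\label{prop:local}
Let $A$ be an i.i.d.\ matrix and $|z|\le2$.
\begin{itemize}
\item[1.] We have $\frac1{2N}\Tr G-iv\prec(N\eta)^{-1}$ for $0<\eta\le N^{10}$. For $|z|\le1$ and $N^{-1}\le\eta\le1$, we have $G_{xy}-\mathcal G_{xy}\prec(N\eta)^{-1/2}$. The same holds if the signs of a deterministic set of entries of $A$ are changed.
\item[2.] We have $(\max_j|\lambda_j|-1)_+\prec N^{-1/2}$.
\item[3.] For each $D$ there is $D'$ such that $\Prob(\|Y^{-1}\|\ge N^{D'})\le N^{-D}$ for large $N$.
\end{itemize}
\end{proposition}

Part 1 is \cite[Theorem 5.2]{aek1} and \cite[Theorem 5.2]{aek2}, in the form given in \cite[Theorem 3.1]{ces}. The first two references do not require identically distributed entries. Part 2 is \cite[Remark 2.2]{aek2}, and part 3 is \cite[Theorem 2.1]{tv}.

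Put $F_\eta(z)=\log\det(YY^*+\eta^2)$, so that $U_N=F_0-NV$. We will use the standard consequence
\begin{equation}\label{eq:logdet}
\E\int_{B_2}|F_\eta-NV|^4\,d^2z\le N^{o(1)}(1+N\eta)^4,\qquad0\le\eta\le1.
\end{equation}
To get it, integrate $\partial_\eta F_\eta=\operatorname{Im}\Tr G$ downwards from $\eta=N^{10}$, using part 1 and the fact that $V+2\int_0^\eta v=2\log\eta+O(\eta^{-2})$ for large $\eta$. Part 3 handles $\eta\le N^{-D'-1}$. The exceptional events are harmless, since $F_\eta$ is polynomially bounded in $L^8(\Prob\times d^2z)$.

\section{Some heuristic comments about the quadratic term}\label{sec:heur}

We begin with two exact identities, which the proofs will use. Define a matrix-valued function on $\D$, extended by zero, and matrix-valued measures by
\[
S_N(x)=N\,(T_N(x)-x)\otimes(T_N(x)-x),\qquad\Sigma_N^s=\big((1-s)\,\mathrm{id}+sT_N\big)_\#(S_N\mu),
\]
for $0\le s\le1$. Put $\Sigma_N=\int_0^1(1-s)\Sigma_N^s\,ds$ and $\Sigma_N'=\int_0^1\Sigma_N^s\,ds$. All these measures have total variation at most $CNW_2(\mu,\mu_N)^2$. Now
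\[
L_N(f)=N\!\int\big(f(T_Nx)-f(x)\big)d\mu,\qquad X_N(\psi)=N\!\int\psi(T_Nx)\cdot(T_Nx-x)\,d\mu,
\]
and $\nabla h_N=N(T_N-\mathrm{id})$. So Taylor's formula gives
\begin{align}
L_N(f)&=\int\nabla f\cdot\nabla h_N\,d\mu+\int D^2f:d\Sigma_N,\label{eq:taylor}\\
X_N(\psi)&=\int\psi\cdot\nabla h_N\,d\mu+\int D\psi:d\Sigma_N',\label{eq:taylor2}
\end{align}
where the colon denotes the entrywise inner product of matrices.

For the GUE, the last term in \eqref{eq:taylor} is $O(\log N/N)$, and dropping it is the key step of \cite{webb}. In the plane, each cell has area at least $\pi/N$. Comparing it with a disc gives
\begin{equation}\label{eq:lower}
NW_2(\mu,\mu_N)^2\ge1/2
\end{equation}
for every configuration. So the quadratic term is of the same order as $L_N(f)$.

Suppose that local averages of $S_N$ approach a matrix field $S(x)$. Then \eqref{eq:taylor} predicts $\Delta h_N\approx-\frac14\Delta U_N+\frac12\dv\dv S$ in $\D$. The correction would be visible if, say, the cells were elongated in the radial direction. For eigenvalues, however, one expects $S(x)$ to be determined by the local statistics, which are isotropic and the same at every point. Then $S$ is a constant multiple of the identity, and the correction reduces to a multiple of $\int\Delta f\,d\mu$. This is a boundary term. The difficulty is that $T_N$ is a global function of the spectrum, so it is not obvious that local statistics determine it.

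\section{Proofs of the main results}\label{sec:proof}

\subsection{A law of large numbers for the quadratic term}

This subsection uses no random matrix theory. Let $\xi_N=\sqrt N(T_N(Z)-Z)$.

\begin{proposition}\label{prop:lln}
Let $\lambda_1,\dots,\lambda_N$ be random points such that
\begin{itemize}
\item[(A)] $\nu_N=\sum_j\delta_{\sqrt N(\lambda_j-Z)}$ converges in distribution to the Ginibre process;
\item[(B)] $\displaystyle\lim_{r\to\infty}\limsup_{N\to\infty}N\,\E W_2(\mu,\mu_N*\omega_{r/\sqrt N})^2=0$.
\end{itemize}
Then $|\xi_N|^2$ is uniformly integrable for large $N$, and $\xi_N$ converges in distribution to a vector $\xi$ whose law does not depend on the model. With $c_*=\E|\xi|^2$,
\begin{equation}\label{eq:lln}
\lim_{\ell\to\infty}\limsup_{N\to\infty}\E\Big|(S_N*\omega_{\ell/\sqrt N})(Z)-\frac{c_*}2I\Big|=0.
\end{equation}
\end{proposition}

By (B) and the triangle inequality, $\E|\xi_N|^2=N\,\E W_2(\mu,\mu_N)^2$ stays bounded. We zoom in around $Z$. Let $\Omega=\sqrt N(\D-Z)$ and
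\[
u_N(x)=h_N(Z+x/\sqrt N)-h_N(Z),\qquad b_N(y)=\min_{x\in\overline\Omega}\Big(u_N(x)+\frac{|x-y|^2}2\Big).
\]
Then $u_N+|x|^2/2$ is convex, its gradient pushes $dx/\pi$ on $\Omega$ to $\nu_N$, and $\nabla u_N(0)=\xi_N$. The function $b_N-|y|^2/2$ is concave. Where $b_N$ is differentiable, $\nabla b_N(y)=y-x$ with $x$ the minimizer. Finally, $x\in\Omega$ is a minimizer for $y=x+\nabla u_N(x)$.

Put $m_N=\sup_{r>0}r^{-2}\int_{\Omega\cap B_r}|\nabla u_N|$. By the Hardy--Littlewood maximal inequality, $\E m_N^2\le C\,\E|\xi_N|^2$.

\begin{lemma}\label{le:mono}
Every minimizer $x$ in the definition of $b_N(y)$ satisfies $|x|\le C(|y|+m_N)$. Hence $|\nabla b_N(y)|\le C(|y|+m_N)$.
\end{lemma}

\begin{proof}
Let $d=|x|$, and suppose that $d>10|y|$. The set of $x'\in\Omega$ with $|x'-x/2|\le d/4$ has area at least $cd^2$, because $\overline\Omega$ is a disc containing $0$ and $x$. The vector $y$ is a subgradient at $x$ of $u_N+|\cdot|^2/2$ on $\overline\Omega$. By monotonicity, almost every such $x'$ satisfies
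\[
\nabla u_N(x')\cdot(x'-x)\ge(y-x')\cdot(x'-x)=\frac{d^2}4-\Big|x'-\frac x2\Big|^2+y\cdot(x'-x)\ge\frac{d^2}{10}.
\]
So $|\nabla u_N|\ge d/10$ on a subset of $\Omega\cap B_d$ of area at least $cd^2$. Thus $m_N\ge cd$.
\end{proof}

We next describe the possible limits. For $w\in\R^2$, let $\tau_w$ send a triple $(\nu,u,b)$ to $(\nu(\cdot+w),\,u(\cdot+w)-u(w),\,b(\cdot+w)-u(w))$.

\begin{definition}
A \emph{stationary transport} is a random triple $(\nu,u,b)$, where $\nu$ is the Ginibre process and $u,b$ are locally Lipschitz with $u(0)=0$, such that:
\begin{itemize}
\item[(i)] its law is invariant under every $\tau_w$;
\item[(ii)] $u+|x|^2/2$ is convex, and its gradient pushes $dx/\pi$ to $\nu$;
\item[(iii)] $b(y)\le u(x)+|x-y|^2/2$ for all $x,y$, with equality if $y=x+\nabla u(x)$;
\item[(iv)] $\xi=\nabla u(0)$ is in $L^2$, and $|\nabla b(y)|\le C(|y|+m)$ for some $m\in L^2$.
\end{itemize}
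Its \emph{drift} is $\bar\xi=\E[\xi\mid\mathcal I]$, where $\mathcal I$ is the invariant $\sigma$-field. We write $b^r=b*\omega_r$.
\end{definition}

By stationarity, $u$ and $b$ are almost surely differentiable at any given point. By (iii) and (iv),
\begin{equation}\label{eq:bxi}
b(0)\le0,\qquad b(\xi)=|\xi|^2/2,\qquad b(\xi)-b(0)\le C|\xi|(|\xi|+m).
\end{equation}
The same relations hold for $b_N,\xi_N,m_N$.

\begin{lemma}\label{le:drift}
Let $\zeta\in L^2$ be a random vector defined on the same probability space as a stationary transport. Then $\E[b^r(\zeta)-b(0)]\to\E[\bar\xi\cdot\zeta]$ as $r\to\infty$.
\end{lemma}

\begin{proof}
Integrating along a segment gives $\E[b(y)-b(0)\mid\mathcal I]=y\cdot\E[\nabla b(0)\mid\mathcal I]$, and likewise for $u$. It follows that $\E[b^r(0)-b(0)]=0$. The field $u-b$ is stationary, and it is integrable by \eqref{eq:bxi}. So its increments have conditional mean zero, which gives $\E[\nabla b(0)\mid\mathcal I]=\bar\xi$.

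By Wiener's ergodic theorem \cite{wiener}, applied to $\nabla b$ and $|\nabla b|$, almost surely $\nabla b^r\to\bar\xi$ locally uniformly. Moreover, $m^*=\sup_r\int|\nabla b|\,d\omega_r$ is in $L^2$. Let $|y|\le|\zeta|$. Then $|\nabla b^r(y)|$ is at most $4m^*$ if $r\ge|\zeta|$, and at most $C(2|\zeta|+m)$ otherwise. Hence $b^r(\zeta)-b^r(0)\to\bar\xi\cdot\zeta$ with an integrable majorant.
\end{proof}

\begin{lemma}\label{le:unique}
Among stationary transports with zero drift, $\xi$ is a fixed measurable function of $\nu$, and its law is rotation invariant.
\end{lemma}

\begin{proof}
Take two such transports $(\nu,u_i,b_i)$, $i=1,2$, conditionally independent given $\nu$. They are jointly stationary. The field $p=b_1-b_1^r$ is stationary, and $p(\xi_i)$ is integrable by (iv). Let $\square=[0,1)^2$. We split according to the translate $\square+k$, $k\in\mathbb Z^2$, in which $x+\nabla u_i(x)$ lands, and shift by $k$. Using (ii), this gives
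\[
\E p(\xi_i)=\E\int_\square p(x+\nabla u_i(x))\,dx=\pi\,\E\int_\square p\,d\nu.
\]
The right side does not depend on $i$. Hence $\E[b_1(\xi_1)-b_1(\xi_2)]=\E[b_1^r(\xi_1)-b_1^r(\xi_2)]$, and this tends to zero by Lemma \ref{le:drift}. So
\[
\tfrac12\E|\xi_1|^2=\E b_1(\xi_1)=\E b_1(\xi_2)\le\tfrac12\E|\xi_2|^2.
\]
By symmetry there is equality, so $b_1(\xi_2)=|\xi_2|^2/2$ almost surely. By (iii), the function $x\mapsto u_1(x)+|x-\xi_2|^2/2$ then has a minimum at $0$. This means that $\xi_1=\xi_2$.

Conditionally independent variables which coincide are functions of $\nu$. This proves the first claim. The second follows because rotating a stationary transport with zero drift gives another one.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lln}]
\emph{Step 1: passing to the limit.} A convex function is Lipschitz on $B_r$, with a constant controlled by the $L^1$ norm of its gradient on $B_{2r}$. So $u_N$ is tight for locally uniform convergence. So is $b_N$, by Lemma \ref{le:mono} and \eqref{eq:bxi}. By Skorokhod's representation, any subsequence has a further subsequence along which we may assume that $(\nu_N,u_N,b_N,m_N)\to(\nu,u,b,m)$ almost surely.

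The limit is a stationary transport. Indeed, shifting $Z$ by $w/\sqrt N$ changes its law by $o(1)$ in total variation, which gives (i). By convexity, $\nabla u_N\to\nabla u$ wherever $u$ is differentiable. This gives (iii) and $\xi_N\to\xi$. It also gives (ii), since Lemma \ref{le:mono} keeps the preimages of bounded sets bounded. Fatou's lemma gives (iv).

\emph{Step 2: no drift and no loss of energy.} Put $\mathcal E_N=b_N(\xi_N)-b_N(0)$ and $\mathcal E=b(\xi)-b(0)$. Then $\mathcal E_N\ge|\xi_N|^2/2$ and $\mathcal E_N\to\mathcal E$. Write
\[
\mathcal E_N=(b_N-b_N^r)(\xi_N)+\big(b_N^r(\xi_N)-b_N(0)\big).
\]
The first term is at most $Cr(r+|\xi_N|+m_N)$ in absolute value. So it is bounded in $L^2$, and its mean converges to $\E(b-b^r)(\xi)$.

For the second term, note that $b_N(y)=\mathsf b(\sqrt NZ+y)+\mathrm{const}$, where the function $\mathsf b$ does not depend on $Z$. The average of the second term over $Z$ is therefore
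\[
\int\mathsf b(\sqrt Nx)\,d(\mu_N*\omega_{r/\sqrt N}-\mu)(x).
\]
Couple these two measures optimally, and use $\mathsf b(y)-\mathsf b(x)\le\nabla\mathsf b(x)\cdot(y-x)+|y-x|^2/2$. With $\varepsilon^2=N\,\E W_2(\mu,\mu_N*\omega_{r/\sqrt N})^2$, the mean of the second term is at most $\varepsilon\|\nabla b_N(0)\|_{L^2}+\varepsilon^2/2\le C\varepsilon+\varepsilon^2/2$.

Let $N\to\infty$ and then $r\to\infty$. By (B) and Lemma \ref{le:drift},
\[
\limsup_N\E\mathcal E_N\le\lim_{r\to\infty}\E(b-b^r)(\xi)=\E\mathcal E-\E[\bar\xi\cdot\xi]=\E\mathcal E-\E|\bar\xi|^2.
\]
Fatou's lemma gives $\E\mathcal E\le\liminf_N\E\mathcal E_N$. Hence $\bar\xi=0$ and $\mathcal E_N\to\mathcal E$ in $L^1$. In particular, $|\xi_N|^2$ is uniformly integrable.

\emph{Step 3: averaging.} By Lemma \ref{le:unique}, the law of $\xi$ depends neither on the subsequence nor on the model, and $\E\,\xi\otimes\xi=\frac{c_*}2I$. By uniform integrability, $(S_N*\omega_{\ell/\sqrt N})(Z)$ converges in $L^1$ to $\int\nabla u\otimes\nabla u\,d\omega_\ell$. The field $\nabla u$ is a factor of the ergodic process $\nu$. So this average tends to $\frac{c_*}2I$ in $L^1$ as $\ell\to\infty$.
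\end{proof}

We will use the proposition in the following form. The norm is total variation.

\begin{lemma}\label{le:tv}
Assume \textup{(A)} and \textup{(B)}. If $\delta=\delta_N\to0$ and $\sqrt N\delta\to\infty$, then
\[
\sup_{0\le s\le1}\E\big\|\Sigma_N^s*\omega_\delta-\tfrac{c_*}2I\mu\big\|\to0.
\]
\end{lemma}

\begin{proof}
Translating $\omega_\delta$ by $w$ changes it by at most $C\min(1,|w|/\delta)$ in norm. So replacing $\Sigma_N^s$ by $S_N\mu$ costs at most $C\,\E[|\xi_N|^2\min(1,|\xi_N|/(\sqrt N\delta))]$. This tends to zero by uniform integrability. Replacing $S_N\mu$ by $(S_N\mu)*\omega_{\ell/\sqrt N}$ costs at most $C\ell/(\sqrt N\delta)$. The expected mass of the last measure outside $\D$ tends to zero, again by uniform integrability. Inside $\D$ we use \eqref{eq:lln}. Finally, $\|\mu*\omega_\delta-\mu\|\to0$.
\end{proof}

\subsection{Energy bounds}

We now check condition (B).

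\begin{proposition}\label{prop:energy}
I.i.d.\ matrices satisfy \textup{(B)}. For the Coulomb gas, $N\,\E W_2(\mu,\mu_N)^2\le C_\beta$.
\end{proposition}

For a probability measure $\nu$ with bounded density and compact support, let $\mathcal D(\nu)=\int_{\R^2}|\nabla\Delta^{-1}(\nu-\mu)|^2$.

\begin{lemma}\label{le:peyre}
We have $W_2(\mu,\nu)^2\le C\mathcal D(\nu)+C\int(|z|-1)_+^2\,d\nu$.
\end{lemma}

\begin{proof}
Let $\iota(z)=z$ for $|z|\le1$ and $\iota(z)=1/\bar z$ otherwise. Then $|z-\iota(z)|\le2(|z|-1)_+$, which bounds $W_2(\nu,\iota_\#\nu)$. By \cite[Theorem 1]{peyre},
\[
W_2(\mu,\iota_\#\nu)\le2\sup\Big\{\int f\circ\iota\,d(\nu-\mu):\int|\nabla f|^2d\mu\le1\Big\}.
\]
By conformal invariance, $\int_{\R^2}|\nabla(f\circ\iota)|^2=2\pi\int|\nabla f|^2d\mu$. So the supremum is at most $(2\pi\mathcal D(\nu))^{1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:energy} for the Coulomb gas]
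This is the usual smearing argument. Let $\nu=\mu_N*\omega_{1/\sqrt N}$. Since $-\log|\cdot|$ is superharmonic,
\begin{align*}
\mathcal H_N+\frac N2\log N+CN&\ge N^2\Big(-\iint\log|z-w|\,d\nu\,d\nu+\int|z|^2d\nu\Big)\\
&=N^2\Big(\frac34+2\pi\mathcal D(\nu)+\int(|z|^2-1-V)\,d\nu\Big).
\end{align*}
Here $|z|^2-1-V\ge(|z|-1)_+^2$. By \cite[Theorem 1]{ss}, for each $\beta>0$,
\[
\log\mathcal Z_{N,\beta}=-\tfrac\beta2\big(\tfrac34N^2-\tfrac N2\log N\big)+O(N).
\]
Jensen's inequality, applied to $\E e^{\beta\mathcal H_N/4}=\mathcal Z_{N,\beta/2}/\mathcal Z_{N,\beta}$, gives $\E\mathcal H_N\le\frac34N^2-\frac N2\log N+CN$. We conclude by Lemma \ref{le:peyre} and $W_2(\nu,\mu_N)^2\le1/N$.
\end{proof}

For the rest of this subsection, $A$ is an i.i.d.\ matrix. We fix a sufficiently small $\epsilon>0$. In exponents of the form $C\epsilon$, the constant $C$ is absolute. We work with
\[
z\in\D_N=B_{1-N^{-\epsilon}},\qquad M=N\eta\in[N^{-\epsilon},N^\epsilon],
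\]
and with the following functions of $(A,z,\eta)$:
\[
\Phi=\frac1N\Tr Y^*R+\bar z,\qquad n=\eta^2\Tr R,\qquad\rho=\frac{\eta^2}N\Tr R\widetilde R,\qquad q=\frac1{n+2}.
\]
One can think of $\Phi$ as a regularized electric field and of $\rho$ as a regularized eigenvalue density. The quantity $n$ roughly counts the singular values of $Y$ below $\eta$. If $Y^*$ is varied in a direction $E$ with $Y$ held fixed, then
\begin{equation}\label{eq:rule}
dR=-RYER,\qquad d(Y^*R)=\eta^2\widetilde RER.
\end{equation}

\begin{lemma}\label{le:det}
For every matrix $A$ and every $\eta>0$, the following hold.
\begin{itemize}
\item[1.] $|\nabla(F_\eta-NV)|=2N|\Phi|$ in $\D$, $\ \partial_{\bar z}\Phi=1-\rho$, and $\int_\C\rho\,d^2z=\pi$.
\item[2.] Both $|\partial_{\bar z}n|=\eta^2|\Tr R^2Y|$ and $\eta^4|\Tr R^3Y|$ are at most $(N\rho n)^{1/2}$.
\item[3.] $\eta\partial_\eta F_\eta=2n$, $\ 0\le\eta\partial_\eta n\le2n$, and $|\eta\partial_\eta\Phi|\le2(\rho n/N)^{1/2}$.
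\end{itemize}
\end{lemma}

\begin{proof}
We have $\partial_zF_\eta=-\Tr Y^*R$, and \eqref{eq:rule} gives $\partial_{\bar z}\partial_zF_\eta=N\rho$. Since $F_\eta\sim2N\log|z|$ at infinity, part 1 follows.

For part 2, let $Y=\sum_k\sigma_k\mathbf u_k\mathbf v_k^*$ be a singular value decomposition. Put $p_k=\eta^2/(\sigma_k^2+\eta^2)\le1$ and $o_k=|\mathbf v_k^*\mathbf u_k|$. Then $n=\sum_kp_k$ and $N\rho\ge\eta^{-2}\sum_kp_k^2o_k^2$. Both quantities in part 2 are at most $\eta^{-2}\sum_k\sigma_ko_kp_k^2$. Now use Cauchy--Schwarz and $\sigma_k^2p_k\le\eta^2$.

Part 3 follows by differentiation and part 2.
\end{proof}

Call a matrix a \emph{modification} of $A$ if it is obtained by changing the signs of a deterministic set of entries and multiplying one entry by a deterministic $\theta\in[-1,1]$. Below, $\partial$ denotes any partial derivative of order between $0$ and $5$ in the real and imaginary parts of the entries.

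\begin{lemma}\label{le:apriori}
Uniformly over modifications of $A$, and over $z$ and $M$ as above,
\[
|\partial G_{xy}|+|\partial n|\prec N^{C\epsilon},\qquad\E\int_{\D_N}|\partial\Phi|^2\,d^2z\le N^{-1/3+C\epsilon}.
\]
\end{lemma}

\begin{proof}
All the quantities are polynomially bounded because $\|G\|\le1/\eta$. So we may ignore the exceptional events in $\prec$. For $\eta\ge N^{-1+\epsilon}$, the entrywise bound of Proposition \ref{prop:local} extends to modifications by the resolvent identity, as $a_{jk}\prec N^{-1/2}$.

Let $\Gamma=\max_{x,y}|G_{xy}|$, and let $\mathbf e_x$ be the coordinate vectors. The identity $G^*G=\operatorname{Im}G/\eta$ gives $\|G\mathbf e_x\|^2\le\Gamma/\eta$ and $|(G^2)_{xy}|\le\Gamma/\eta$. So $\eta\Gamma$ is nondecreasing in $\eta$, and $\Gamma\prec N^{2\epsilon}$ in our range. Derivatives of $G_{xy}$ are polynomials in the entries of $G$. Derivatives of $n=\frac\eta{2i}\Tr G$ are such polynomials times entries of $\eta G^2$. This proves the first bound.

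Let $\eta'=N^{-2/3}$, and use a prime for quantities evaluated at $\eta'$. Proposition \ref{prop:local} gives $\Phi'\prec N^{-1/6}$ and $n'\prec N^{1/3}$. By part 3 of Lemma \ref{le:det},
\[
|\Phi-\Phi'|\le2(n'/N)^{1/2}\int_\eta^{\eta'}\rho(t)^{1/2}\,\frac{dt}t.
\]
Since $\int\rho(t)\,d^2z=\pi$, the second bound follows for $\Phi$ itself.

Next, $\Phi=\frac1N\Tr GB+\bar z$ with $B=\left(\begin{smallmatrix}0&I\\0&0\end{smallmatrix}\right)$. So a derivative of positive order is a sum of terms $\frac1N(GBG)_{xy}$ times entries of $G$. Let $P$ be the spectral projection of $H$ onto $[-\eta',\eta']$. It is block diagonal, with blocks bounded by $2\eta'^2R'$ and $2\eta'^2\widetilde R'$. Estimating the operator norm by the Hilbert--Schmidt norm, we get $\|PBP\|^2\le4\eta'^2N\rho'$. Also, $\|(1-P)G\mathbf e_x\|^2\le2\Gamma'/\eta'$, and the same holds for $G^*$. Therefore
\[
|(GBG)_{xy}|\le\frac{2\Gamma\eta'}\eta(N\rho')^{1/2}+C\Big(\frac{\Gamma\Gamma'}{\eta\eta'}\Big)^{1/2}\prec N^{5/6+C\epsilon}(1+\rho')^{1/2}.
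\]
We conclude by using $\int\rho'\,d^2z=\pi$ once more.
\end{proof}

We can now integrate by parts as if $A$ were Gaussian. Write $\bar\partial_{jk}=\partial/\partial\bar a_{jk}$.

\begin{lemma}\label{le:ibp}
Consider
\[
\int_{\D_N}\Big|\E[\Tr(AQ)\Psi]-\frac1N\sum_{j,k}\E\,\bar\partial_{jk}(Q_{kj}\Psi)\Big|\,d^2z.
\]
This is at most $N^{1/2+C\epsilon}$ if $Q=Y^*R$ and $\Psi\in\{1,q^2\}$. It is at most $N^{-1/6+C\epsilon}$ if $Q=\eta R$ and $\Psi=q\Phi$.
\end{lemma}

\begin{proof}
Let $f=Q_{kj}\Psi$, viewed as a function of the entry $a=a_{jk}$. Taylor expansion at $a=0$, together with $\E\chi=\E\chi^2=0$ and $\E|\chi|^2=1$, gives
\begin{align*}
\E[af]-\frac1N\E\,\bar\partial_{jk}f={}&N^{-3/2}\,\E\mathcal P_{jk}(A)\\
&+O\Big(N^{-2}\int_0^1\E\big[(1+N^2|a|^4)\,|D^3f(\theta a)|\big]\,d\theta\Big).
\end{align*}
Here $\mathcal P_{jk}$ is a fixed linear combination of second derivatives of $f$ in $a_{jk}$. The entries of $Q$ are entries of $G$, up to a factor $i$. So in the first case Lemma \ref{le:apriori} bounds all derivatives by $N^{C\epsilon}$, and summing over $j,k$ gives the claim.

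In the second case, each term in a derivative of $f$ contains one factor $\partial\Phi$. By Lemma \ref{le:apriori}, these derivatives are at most $N^{-1/6+C\epsilon}$ in $L^2(\Prob\times d^2z)$, for every modification. This handles the remainders, and also the terms $\mathcal P_{jj}$.

For $j\ne k$ we gain a factor $N^{-1/2}$ from parity, in the spirit of the ``unmatched index'' arguments of \cite{sx}. Let $\widehat A$ be $A$ conjugated by the diagonal matrix with $-1$ in position $j$ and $1$ elsewhere. This leaves $\Psi$ unchanged, and changes the signs of $Q_{kj}$ and $a_{jk}$. Since $\mathcal P_{jk}$ involves two derivatives, $\mathcal P_{jk}(\widehat A)=-\mathcal P_{jk}(A)$. Hence
\[
2\,\E\mathcal P_{jk}(A)=\E\mathcal P_{jk}(A)-\E\mathcal P_{jk}(\widehat A).
\]
We pass from $A$ to $\widehat A$ by changing the signs of $2N-2$ entries, one at a time. At each step we expand in that entry around $0$. The terms of order zero and two cancel, and the linear term has mean zero. What remains is a third-order remainder, which involves fifth derivatives of $f$ at modifications of $A$. After integration over $z$, each step therefore costs $N^{-3/2-1/6+C\epsilon}$. So $\int_{\D_N}|\E\mathcal P_{jk}|\le N^{-1/2-1/6+C\epsilon}$. Multiplying by $N^{-3/2}$ and summing over $j\ne k$ finishes the proof.
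\end{proof}

The point of the next lemma is that its constants do not depend on $N$. Let $0\le\vartheta\le1$ be a smooth function supported in $\D_N$, equal to one on $B_{1-2N^{-\epsilon}}$, with $|\nabla\vartheta|\le CN^\epsilon$.

\begin{lemma}\label{le:key}
We have
\begin{align}
\E\int_{\D_N}n^2\,d^2z&\le CM^2&&\text{for }N^{-\epsilon}\le M\le N^\epsilon,\label{eq:n2}\\
N\,\E\int\vartheta^2|\Phi|^2\,d^2z&\le C/M&&\text{for }1\le M\le N^\epsilon.\label{eq:phi2}
\end{align}
\end{lemma}

\begin{proof}
We write $\mathrm{err}$ for a function of $z$ whose $L^1(\D_N)$ norm is at most $N^{-1/6+C\epsilon}$, or for a number of that size. For example, $\E|\Phi|=\mathrm{err}$. Note that $\sum_{j,k}Q_{kj}\bar\partial_{jk}$ is the derivative \eqref{eq:rule} in the direction $E=Q$.

\emph{Step 1: the first loop equation.} Take $Q=Y^*R$. By \eqref{eq:rule},
\[
\Tr AQ=N(1-|z|^2+z\Phi)-n,\qquad\sum_{j,k}\bar\partial_{jk}Q_{kj}=\frac{n^2}{\eta^2},\qquad\sum_{j,k}Q_{kj}\bar\partial_{jk}n=-\frac{\tilde n}{\eta^2},
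\]
where $\tilde n=\eta^4\Tr R^3YY^*\in[0,n]$. For $\Psi(n)\in\{1,q^2\}$, Lemma \ref{le:ibp} gives, after division by $N$,
\[
(1-|z|^2)\,\E\Psi(n)=M^{-2}\,\E\big[n^2\Psi(n)-\tilde n\Psi'(n)\big]+\mathrm{err}.
\]
The choice $\Psi=1$ gives \eqref{eq:n2}. The choice $\Psi=q^2$ gives $(1-|z|^2)\E q^2\le2M^{-2}+\mathrm{err}$. The function $(1-|z|^2)^{-1/2}$ is integrable, and it is at most $N^{\epsilon/2}$ on $\D_N$. So for $1\le M\le N^\epsilon$,
\begin{equation}\label{eq:q}
\E\int_{\D_N}q\,d^2z\le C/M+N^{-1/12+C\epsilon}\le C/M.
\end{equation}

\emph{Step 2: the second loop equation.} Take $Q=\eta R$ and $\Psi=q\Phi$. By \eqref{eq:rule}, $\sum_{j,k}\bar\partial_{jk}Q_{kj}=-\eta\Tr(RY)\Tr R$. Hence
\[
\Tr AQ-\frac1N\sum_{j,k}\bar\partial_{jk}Q_{kj}=\frac n\eta\,\overline\Phi+\eta\Tr RY.
\]
Multiply the estimate of Lemma \ref{le:ibp} by $M$. The term $M\eta\Tr(RY)\,q\Phi$ contributes only $\mathrm{err}$, since $M\eta\Tr RY\prec N^{C\epsilon}$. We obtain
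\[
\E[Nqn|\Phi|^2]=\E\Big[q\,\frac{\eta^4}N\Tr\widetilde RR^2+q^2\Phi\,\eta^4\Tr R^3Y\Big]+\mathrm{err}.
\]
Define
\[
J_1=\E\int\vartheta^2Nqn|\Phi|^2\,d^2z,\qquad J_2=\E\int\vartheta^2q\rho\,d^2z.
\]
Since $q\le\frac12$, Cauchy--Schwarz gives
\begin{equation}\label{eq:cross}
\E\int\vartheta^2q^2|\Phi|(N\rho n)^{1/2}\,d^2z\le\tfrac12\sqrt{J_1J_2}\le\tfrac14(J_1+J_2).
\end{equation}
We also have $\frac{\eta^4}N\Tr\widetilde RR^2\le\rho$. By part 2 of Lemma \ref{le:det}, we conclude that
\begin{equation}\label{eq:J1}
J_1\le J_2+\tfrac14(J_1+J_2)+\mathrm{err}.
\end{equation}

\emph{Step 3: closing the estimate.} Substitute $\rho=1-\partial_{\bar z}\Phi$ in $J_2$, and integrate by parts in $z$:
\[
J_2=\E\int\vartheta^2q-\E\int\vartheta^2q^2\,\Phi\,\partial_{\bar z}n+\E\int q\,\Phi\,\partial_{\bar z}(\vartheta^2).
\]
By \eqref{eq:q}, part 2 of Lemma \ref{le:det} and \eqref{eq:cross}, this is at most $C/M+\frac14(J_1+J_2)+\mathrm{err}$. By \eqref{eq:J1}, $J_1\le\frac53J_2+\mathrm{err}$. Together these give $\frac13J_2\le C/M+\mathrm{err}$. So $J_1+J_2\le C/M$ for $1\le M\le N^\epsilon$.

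\emph{Step 4: removing the weight.} Let $\|\cdot\|$ be the norm of $L^2(\Prob\times N\vartheta^2d^2z)$. We have $\Phi=qn\Phi+2q\Phi$ and $\|qn\Phi\|\le J_1^{1/2}$. So it remains to bound $\|q\Phi\|$. By part 3 of Lemma \ref{le:det} and $qn\le1$,
\[
\|\eta\partial_\eta(q\Phi)\|\le2J_1^{1/2}+2J_2^{1/2}\le CM^{-1/2}.
\]
At $M=N^\epsilon$, Proposition \ref{prop:local} gives $n-Mv\prec1$, while $v\ge N^{-\epsilon/2}-\eta$. So $n\ge1$ outside a negligible event, and there $q\le qn$. Hence $\|q\Phi\|\le CN^{-\epsilon/2}$ at $M=N^\epsilon$. Integrating the last display downwards in $\log\eta$ gives $\|q\Phi\|\le CM^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:energy} for i.i.d.\ matrices]
Fix $r\ge1$, and put $\delta=r/\sqrt N$, $\nu=\mu_N*\omega_\delta$ and $M=N\eta=r^{2/3}$. We may restrict all expectations to the event $\max_j|\lambda_j|\le1+N^{-2/5}$. Indeed, its complement has probability at most $N^{-D}$ for every $D$, and $W_2(\mu,\nu)\le C+\|A\|$. We bound the two terms in Lemma \ref{le:peyre}.

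For the second term, apply $L_N(f)=\frac1{4\pi}\int U_N\Delta f$ to a smooth cutoff $f$ of the annulus $\big||z|-1\big|\le N^{-1/4}$. By \eqref{eq:logdet}, this annulus contains at most $CN^{3/4}$ eigenvalues on average. So $N\,\E\int(|z|-1)_+^2d\nu\le CN^{3/4-4/5}\to0$.

For the first term, $\nabla(V*\omega_\delta-V)$ is $O(\delta)$, and it vanishes farther than $\delta$ from the unit circle. Hence
\begin{equation}\label{eq:D}
N\mathcal D(\nu)\le\frac CN\|\nabla(U_N*\omega_\delta)\|_{L^2(\R^2)}^2+CN\delta^3.
\end{equation}
Let $\vartheta_1$ be a cutoff equal to $0$ on $B_{1+N^{-\epsilon}}$ and to $1$ outside $B_{1+2N^{-\epsilon}}$, with $|\nabla\vartheta_1|\le CN^\epsilon$. Split $U_N=U^{(1)}+U^{(2)}$, where
\[
U^{(1)}=\vartheta(F_\eta-NV)+\vartheta_1U_N,\qquad U^{(2)}=\vartheta(F_0-F_\eta)+(1-\vartheta-\vartheta_1)U_N.
\]

On the support of $\vartheta_1$, the function $U_N$ is harmonic, and it is $O(1/|z|)$ at infinity. Thus $\int|\nabla(\vartheta_1U_N)|^2=\int|\nabla\vartheta_1|^2U_N^2$. By \eqref{eq:logdet}, \eqref{eq:phi2} and part 1 of Lemma \ref{le:det},
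\[
N^{-1}\E\|\nabla U^{(1)}\|_{L^2}^2\le C/M+o(1).
\]

We claim that $\E\|U^{(2)}\|_{L^2}^2\le CM^2+o(1)$. The second term of $U^{(2)}$ lives on a set of area $O(N^{-\epsilon})$, so it contributes $o(1)$ by \eqref{eq:logdet} and H\"older's inequality. For the first term, let $\eta_0=N^{-1-\epsilon}$. Integrating $\eta\partial_\eta F_\eta=2n$ and using \eqref{eq:n2}, we see that $F_\eta-F_{\eta_0}$ has norm at most $CM$ in $L^2(\Prob\times d^2z)$ over $\D_N$.

It remains to treat $F_{\eta_0}-F_0=\sum_k\log(1+\eta_0^2/\sigma_k^2)$. If all the singular values $\sigma_k$ of $Y$ exceed $\eta_0$, this is at most $2n(\eta_0)$. Otherwise $n(\eta_0)\ge\frac12$. By \eqref{eq:n2}, the latter happens on a set of $\Prob\times d^2z$ measure $O(N^{-2\epsilon})$, and there we use \eqref{eq:logdet} and H\"older's inequality. Both contributions are $o(1)$, which proves the claim.

Finally, $\|\nabla(U^{(2)}*\omega_\delta)\|_{L^2}\le2\delta^{-1}\|U^{(2)}\|_{L^2}$. So \eqref{eq:D} gives
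\[
\limsup_{N\to\infty}N\,\E\mathcal D(\nu)\le\frac CM+\frac{CM^2}{r^2}\le Cr^{-2/3}.\qedhere
\]
\end{proof}

\subsection{Convergence on cylinder sets, tightness, and the proof of Theorem \ref{th:main}}

By Theorem \ref{th:univ} and Proposition \ref{prop:energy}, i.i.d.\ matrices satisfy (A) and (B). We have $c_*\ge1/2$ by \eqref{eq:lower}. Lemma \ref{le:tv} and uniform continuity show that for $f$ and $\psi$ smooth and compactly supported,
\begin{equation}\label{eq:quad}
\int D^2f:d\Sigma_N\to\frac{c_*}4\int\Delta f\,d\mu,\qquad\int D\psi:d\Sigma_N'\to\frac{c_*}2\int\dv\psi\,d\mu
\end{equation}
in probability.

Let $g$ be smooth on $\overline\D$ with $\int g\,d\mu=0$. Solve $-\Delta f=g$ with Neumann boundary condition and $\int f\,d\mu=0$. Extend $f$ to a function $f_g\in C_c^\infty(B_2)$, using a fixed linear extension operator which is bounded on the Sobolev spaces. By \eqref{eq:taylor},
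\begin{equation}\label{eq:coef}
\int gh_N\,d\mu=L_N(f_g)-\int D^2f_g:d\Sigma_N.
\end{equation}
The last term tends to zero by \eqref{eq:quad}. By Lemma \ref{le:cov}, $\int gh_N\,d\mu$ converges in distribution to $h(g)$. Taking for $g$ finite combinations of the $e_k$ gives convergence on cylinder sets.

For tightness, fix $1<\alpha'<\alpha$ and $0<\delta<\alpha'-1$. For $g$ in the span of the $e_k$ and $s\ge0$, elliptic regularity gives $\|f_g\|_{H^{2+s}}\le C_s\|g\|_s$. Moreover, $H^{2+\alpha'}(\R^2)$ embeds in $C^2$. So by \eqref{eq:coef} and duality,
\[
\|h_N\|_{-\alpha'}\le\Big(\sum_k\Lambda_k^{-\alpha'}L_N(f_{e_k})^2\Big)^{1/2}+CNW_2(\mu,\mu_N)^2.
\]
By Theorem \ref{th:clt}, the mean of the sum is at most $C\sum_k\Lambda_k^{\delta-\alpha'}<\infty$. The last term has bounded mean. Since $\mathcal S_{-\alpha'}$ embeds compactly in $\mathcal S_{-\alpha}$, the sequence $h_N$ is tight in $\mathcal S_{-\alpha}$. This proves part 1.

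In part 2, the field $\psi-\nabla f$ is divergence free in $\D$ and tangent to $\partial\D$. So it is orthogonal to $\nabla h_N$ in $L^2(\mu)$. Subtracting \eqref{eq:taylor} from \eqref{eq:taylor2} gives
\[
X_N(\psi)-L_N(f)=\int D\psi:d\Sigma_N'-\int D^2f:d\Sigma_N,
\]
and \eqref{eq:quad} identifies the limit. If $\psi$ is supported in $\D$, this limit is zero, and Lemma \ref{le:cov} applies with $g=-\dv\psi$. \qed

\subsection{Proofs of Theorems \ref{th:point} and \ref{th:meso}}

For a function $k$ on $\R^2$, write $k_\delta(x)=\delta^{-2}k(x/\delta)$. We use two classical weak type $(1,1)$ bounds \cite[Chapter I]{stein}. One is for second-order Riesz transforms. The other is for the square function $(\int_0^\infty|k_\delta*\Sigma|^2\,d\delta/\delta)^{1/2}$ of a finite measure $\Sigma$, where $k\in C_c^\infty$ has integral zero. In both models, $NW_2(\mu,\mu_N)^2$ is tight by Proposition \ref{prop:energy}.

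\begin{proof}[Proof of Theorem \ref{th:point}]
Let $w_N=h_N+\frac14U_N$. By \eqref{eq:taylor}, every $f\in C_c^\infty(\D)$ satisfies
\[
\int w_N\,\Delta f\,d^2x=\pi\int D^2f:d\Sigma_N.
\]
Let $k$ be a smooth radial probability density supported in $\D$, and let $0<\delta'<\delta<\frac12$. By Newton's theorem, $\Delta^{-1}(k_{\delta'}-k_\delta)$ is supported in $\overline{B_\delta}$. Using its translates as test functions, we get
\[
w_N*(k_{\delta'}-k_\delta)=\pi\Delta^{-1}\dv\dv\big(\Sigma_N*(k_{\delta'}-k_\delta)\big)\qquad\text{on }B_{1-2\delta}.
\]
Apply the bound for Riesz transforms, let $\delta'\to0$, and use Fatou's lemma. This shows that for all $t>0$,
\[
\mu\{z\in B_{1-2\delta}:|w_N-w_N*k_\delta|(z)>t\}\le CNW_2(\mu,\mu_N)^2/t.
\]

Since $\delta$ is arbitrary, it remains to show that $w_N*k_\delta(z)$ is tight for each fixed $z\in B_{1-2\delta}$. For $h_N*k_\delta(z)$ this follows from Theorem \ref{th:clt} and \eqref{eq:coef}, with $g=\pi k_\delta(\cdot-z)-1$. The variable $U_N*k_\delta(z)$ is the linear statistic of a smooth function of logarithmic growth. Cutting this function off outside $B_2$ changes the statistic by at most $C\sum_j(|\lambda_j|-1)_+^2\le CNW_2(\mu,\mu_N)^2$. So Theorem \ref{th:clt} applies again.
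\end{proof}

\begin{proof}[Proof of Theorem \ref{th:meso}]
Let $\delta=N^{-a}$. With probability tending to one, $g_N$ is supported in $\D$, and then $\int\nabla^\perp g_N\cdot\nabla h_N\,d\mu=0$. By \eqref{eq:taylor} and \eqref{eq:taylor2}, each of the three quantities is then a finite sum of terms $(k_\delta*\Sigma)(Z)$. Here $k\in C_c^\infty$ is a reflected second derivative of $g$, so it has integral zero, and $\Sigma$ is an entry of $\Sigma_N$ or $\Sigma_N'$.

For an i.i.d.\ matrix, choose $\delta'$ with $N^{-1/2}\ll\delta'\ll\delta$. Then $k_\delta-k_\delta*\omega_{\delta'}$ and $k_\delta*\mu$ tend to zero in $L^1(\R^2)$. So Lemma \ref{le:tv}, applied on the scale $\delta'$, gives $\E|(k_\delta*\Sigma)(Z)|\to0$.

For the Coulomb gas, a change of variables gives
\[
\int_0^{1/2}|k_{N^{-a}}*\Sigma|^2(Z)\,da\le\frac1{\log N}\int_0^\infty|k_t*\Sigma|^2(Z)\,\frac{dt}t.
\]
The integral on the right is tight, by the bound for the square function. Hence $(k_{N^{-a}}*\Sigma)(Z)\to0$ in probability.

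In both cases, the last assertion of the theorem follows from part 3 of Theorem \ref{th:clt}, applied conditionally on $Z$ and $a$.
\end{proof}

\end{document}
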